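\documentclass[11pt,a4paper]{article}
\usepackage{indentfirst}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\nlc}{\mathit{nlc}}

\begin{document}
\title{A short proof of the structure and enumeration of sequences with length $n$ and nonlinear complexity at least $n/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small {\bf Abstract:}} Liang, Zeng, Xiao and Sun described and counted the binary sequences with length $n$ and nonlinear complexity $c$, where $n/2\leq c\leq n-1$. This paper gives a short, self-contained proof of both results over the whole of that range. A sequence has nonlinear complexity at least $c$ exactly when it follows a periodic sequence for long enough and then departs from it. If $c\geq n/2$, there is room for only one such departure, and the description and the counting formula follow directly. The proof works over any finite alphabet with at least two symbols.
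\end{quote}

\section{Introduction}

A keystream that can be produced by a short feedback shift register (FSR) is predictable, whether or not the feedback is linear. The nonlinear complexity, or maximum order complexity, was introduced by Jansen and Boekee \cite{Jansen,JB} to detect this weakness. To use it as a test of randomness, one needs to know how many sequences attain each value.

Erdmann and Murphy \cite{EM} approximated this distribution. It is known from \cite{Jansen,RK} that, for $c\geq n/2$, the number of binary sequences with length $n$ and nonlinear complexity $c$ depends only on $n-c$. Liang, Zeng, Xiao and Sun \cite{LZXS} determined all these sequences and their number, and their description has since been applied to periodic sequences \cite{YLZHH,YLZ}. Their proof builds on Jansen's results about state sequences and jumps of the complexity. It analyzes the last jump to show that only one pair of equal subsequences of length $c-1$ has different successors, controls left extensions by reversing the sequence, and settles an extremal case by a gcd argument. The general case is then obtained by extension on both sides.

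The same quantity was studied in combinatorics on words by Carpi and de Luca \cite{CL1,CL2}. Their parameter $R_w$, the least length for which a word $w$ has no right special factor, equals the nonlinear complexity, and \cite{CL2} gives exact values of its distribution in a special case, over an arbitrary finite alphabet. As we recall that work, the case is the upper half of the range. Words are first counted by the length of their longest repeated factor, using primitive words and the theorem of Fine and Wilf \cite{FW}, and the count is then transferred to $R_w$ through relations from \cite{CL1}. We could not check this account against the full text. In view of it, we claim no novelty for the counting formula, even for nonbinary alphabets. The use of the Fine--Wilf theorem to count words by primitive periods is also standard; see, for example, \cite[Lemma 3]{GS}.

The contribution of this paper is a direct proof of the description and the count for $n/2\leq c\leq n-1$. Two choices make it short. First, we study the condition $\nlc\geq c$ rather than $\nlc=c$. This condition is witnessed by a single block and leaves the terms on both sides free, so extensions need no separate treatment. Second, we take as the witness a two-sided periodic sequence, rather than a pair of positions. Two witnesses must then coincide because their blocks overlap. The only tool is a weak form of the Fine--Wilf theorem, which we prove in a few lines. No state sequences, auxiliary statistics or recurrences are needed, and no result is quoted without proof.

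Section \ref{Sec2} fixes notation and proves two known lemmas. Section \ref{Sec3} establishes the existence and uniqueness of the witness. Section \ref{Sec4} deduces the structure of the sequences, Section \ref{Sec5} counts them, and Section \ref{Sec6} concludes.

\section{Preliminaries}\label{Sec2}

Let $q\geq2$ be an integer. All sequences have terms in the residue ring $\Z_q$, and $\bs=(s_0,s_1,\ldots,s_{n-1})$ has length $n$. The letter $c$ denotes a positive integer.

\begin{defn}[\cite{Jansen}]
An FSR of length $m\geq0$ \emph{generates} $\bs$ if its feedback function $f:\Z_q^m\to\Z_q$ satisfies $s_{i+m}=f(s_i,\ldots,s_{i+m-1})$ for $0\leq i<n-m$. The least $m$ for which such a function exists is the \emph{nonlinear complexity} $\nlc(\bs)$.
\end{defn}

We use the following conventions.
\begin{itemize}
\item $Z_q(n,c)$ is the set of all $\bs\in\Z_q^n$ with $\nlc(\bs)=c$.
\item A \emph{periodic sequence} is a two-sided sequence $\bt=(t_i)_{i\in\Z}$ that has a \emph{period}, that is, an integer $d\geq1$ with $t_{i+d}=t_i$ for all $i$.
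\item A finite sequence of length $d\geq1$ is \emph{aperiodic} (or primitive) if it is not a concatenation of copies of a shorter sequence. Since the least period of a periodic sequence divides all its periods, this means that its two-sided repetition has least period $d$.
\item $\psi_q(d)$ is the number of aperiodic sequences of length $d$.
\end{itemize}

\begin{lem}[\cite{Jansen}]\label{lem:pair}
We have $\nlc(\bs)\geq c$ if and only if there are integers $0\leq p_1<p_2\leq n-c$ such that
\begin{equation}\label{eq:pair}
s_{p_1+i}=s_{p_2+i}\quad(0\leq i\leq c-2),\qquad s_{p_1+c-1}\neq s_{p_2+c-1}.
\end{equation}
\end{lem}

\begin{proof}
A register can be lengthened by a cell that its feedback ignores. So $\nlc(\bs)\geq c$ means that no FSR of length $c-1$ generates $\bs$. This happens exactly when the feedback function would have to take two values at one argument, which is (\ref{eq:pair}).
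\end{proof}

The next lemma is a weak form of the Fine--Wilf theorem. Its proof is a version of the familiar device of counting symbols over a full period, which also appears in \cite[proof of Proposition 1]{YLZHH}.

\begin{lem}[\cite{FW}]\label{lem:FW}
If periodic sequences $\bt$ and $\bt'$, with periods $d$ and $d'$, agree at $d+d'-1$ consecutive positions, then $\bt=\bt'$.
\end{lem}

\begin{proof}
Put $h_i=t_i-t'_i$ and $H_i=h_i+\cdots+h_{i+d-1}$. We may assume $h_0=\cdots=h_{d+d'-2}=0$, so that $H_0=\cdots=H_{d'-1}=0$. Any $d$ consecutive terms of $\bt$ have the same sum, so $(H_i)$ has period $d'$ and therefore vanishes identically. Hence $h_{i+d}-h_i=H_{i+1}-H_i=0$ for all $i$. As $h_0=\cdots=h_{d-1}=0$, every $h_i$ is zero.
\end{proof}

\section{Two properties of breaks}\label{Sec3}

We now define the witness for $\nlc(\bs)\geq c$.

\begin{defn}\label{def:break}
Let $\bt$ be a periodic sequence with least period $d$, and let $c+d-1\leq b\leq n-1$. The pair $(\bt,b)$ is a \emph{$c$-break} of $\bs$ if
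\[
s_i=t_i\quad\text{for}\quad b-(c+d-1)\leq i<b,\qquad\text{and}\qquad s_b\neq t_b.
\]
The $c+d-1$ positions just before $b$ form its \emph{window}.
\end{defn}

Clearly, every $(c+1)$-break is also a $c$-break.

\begin{prop}\label{prop:exist}
We have $\nlc(\bs)\geq c$ if and only if $\bs$ has a $c$-break.
\end{prop}

\begin{proof}
If $(\bt,b)$ is a $c$-break with least period $d$, then (\ref{eq:pair}) holds for $p_2=b-c+1$ and $p_1=p_2-d$.

Conversely, assume (\ref{eq:pair}), and put $e=p_2-p_1$ and $b=p_2+c-1$. Let $\bt$ be the sequence with period $e$ that agrees with $\bs$ at $p_1,\ldots,p_2-1$. By (\ref{eq:pair}), it agrees with $\bs$ at all the $c+e-1$ positions $p_1,\ldots,b-1$, and $t_b=s_{b-e}\neq s_b$. Let $d\leq e$ be its least period. Then $(\bt,b)$ is a $(c+e-d)$-break, and in particular a $c$-break.
\end{proof}

The hypothesis $c\geq n/2$ enters the argument only through the next proposition.

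\begin{prop}\label{prop:unique}
If $c\geq n/2$, then $\bs$ has at most one $c$-break.
\end{prop}

\begin{proof}
Let $(\bt,b)$ and $(\bt',b')$ be $c$-breaks with least periods $d$ and $d'$. Their windows are intervals in $\{0,\ldots,n-2\}$, so they share at least
\[
(c+d-1)+(c+d'-1)-(n-1)\geq d+d'-1
\]
consecutive positions. Lemma \ref{lem:FW} gives $\bt=\bt'$. If $i$ is a shared position, then each of $b$ and $b'$ is the first position after $i$ at which $\bs$ differs from $\bt$. Hence $b=b'$.
\end{proof}

As a by-product we obtain the following statement, whose binary case is \cite[Theorem 1]{LZXS}.

\begin{thm}\label{thm:pair}
If $\nlc(\bs)=c\geq n/2$, then exactly one pair $0\leq p_1<p_2\leq n-c$ satisfies (\ref{eq:pair}). The difference $p_2-p_1$ is the least period of the $c$-break of $\bs$.
\end{thm}

\begin{proof}
A pair exists by Lemma \ref{lem:pair}. The proof of Proposition \ref{prop:exist} turns any such pair into a $(c+e-d)$-break $(\bt,b)$, where $e=p_2-p_1\geq d$. Since $\nlc(\bs)=c$, we have $e=d$. Thus $p_2=b-c+1$ and $p_1=p_2-d$ are determined by the unique $c$-break.
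\end{proof}

Following \cite{LZXS}, we call $p_2-p_1$ the \emph{distance} of $\bs$, and write $Z_q(n,c,d)$ for the set of sequences in $Z_q(n,c)$ with distance $d$.

\section{Construction of the sequences with $\nlc(\bs)\geq n/2$}\label{Sec4}

Writing a $c$-break out term by term gives the structure theorem.

\begin{thm}\label{thm:structure}
Let $n/2\leq c\leq n-1$.

{\rm (i)} We have $\nlc(\bs)\geq c$ if and only if $\bs$ is a concatenation
\begin{equation}\label{eq:form}
\bs=\bx\,(u_0,u_1,\ldots,u_{c+d-2},\beta)\,\by,\qquad \beta\neq u_{c+d-1},
\end{equation}
where $1\leq d\leq n-c$, the sequence $\bu=(u_0,\ldots,u_{d-1})$ is aperiodic with subscripts read modulo $d$, and $\bx$, $\by$ are arbitrary, possibly empty, sequences of total length $n-c-d$. The quadruple $(\bx,\bu,\beta,\by)$ is uniquely determined by $\bs$.

{\rm (ii)} The sequence (\ref{eq:form}) has nonlinear complexity exactly $c$ if and only if $\bx$ is empty or its last term differs from $u_{d-1}$. In that case its distance is $d$.
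\end{thm}

\begin{proof}
(i) The representations (\ref{eq:form}) correspond one-to-one to the $c$-breaks $(\bt,b)$ of $\bs$, by
\[
b=p+c+d-1,\qquad t_{p+i}=u_i\quad(i\in\Z),
\]
where $p$ is the length of $\bx$. Here $\bu$ is aperiodic exactly when $\bt$ has least period $d$. So (i) follows from Propositions \ref{prop:exist} and \ref{prop:unique}.

(ii) By Proposition \ref{prop:exist}, $\nlc(\bs)>c$ if and only if $\bs$ has a $(c+1)$-break. Such a break is also a $c$-break, so it can only be $(\bt,b)$. By definition, $(\bt,b)$ is a $(c+1)$-break exactly when $p\geq1$ and $s_{p-1}=t_{p-1}$, that is, when $\bx$ ends in $u_{d-1}$. The distance is given by Theorem \ref{thm:pair}.
\end{proof}

Letting $(\bx,\bu,\beta,\by)$ run through the choices allowed by (ii) therefore lists $Z_q(n,c)$ without repetition.

\begin{remark}
For $q=2$ we must have $\beta=u_{c+d-1}+1$. The case $d=n-c$ of Theorem \ref{thm:structure}, in which $\bx$ and $\by$ are empty, is then \cite[Theorem 3]{LZXS}. The case $d<n-c$ is \cite[Proposition 3]{LZXS}. The results on left extensions \cite[Theorem 2 and Corollary 1]{LZXS} follow as well: as long as the total length is at most $2c$, part (ii) restricts only the last term of $\bx$.
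\end{remark}

\begin{example}
Let $q=2$, $n=8$, $c=4$ and $\bu=01$. The middle block in (\ref{eq:form}) is $010100$. The sequence $0(010100)1$ has nonlinear complexity $4$, since $\bx=0$ does not end in $u_1=1$. The sequence $1(010100)1$ fails this test. Written as $(1010100)1$, it has the form (\ref{eq:form}) with $c=5$, $\bu=10$ and $\bx$ empty, so its nonlinear complexity is $5$.
\end{example}

\section{Enumeration and distribution}\label{Sec5}

Sorting the $q^d$ sequences with period $d$ by their least period gives $q^d=\sum_{e\mid d}\psi_q(e)$. By M\"obius inversion,
\begin{equation}\label{eq:psi}
\psi_q(d)=\sum_{e\mid d}\mu(e)\,q^{d/e}.
\end{equation}

\begin{thm}\label{thm:count}
Let $n/2\leq c\leq n-1$. The number of sequences $\bs\in\Z_q^n$ with $\nlc(\bs)\geq c$ is
\begin{equation}\label{eq:tail}
(q-1)\sum_{d=1}^{n-c}(n-c-d+1)\,q^{n-c-d}\,\psi_q(d).
\end{equation}
Moreover,
\begin{equation}\label{eq:exact}
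|Z_q(n,c)|=\sum_{d=1}^{n-c}(q-1)\big((q-1)(n-c-d)+q\big)\,q^{n-c-d-1}\,\psi_q(d),
\end{equation}
and the $d$th summand in (\ref{eq:exact}) equals $|Z_q(n,c,d)|$. In particular,
\begin{equation}\label{eq:binary}
|Z_2(n,c)|=\sum_{d=1}^{n-c}(n-c-d+2)\,2^{n-c-d-1}\,\psi_2(d).
\end{equation}
\end{thm}

\begin{proof}
We count the quadruples in Theorem \ref{thm:structure}. Fix $d$ and put $k=n-c-d$. There are $\psi_q(d)$ choices for $\bu$, then $q-1$ for $\beta$, and $(k+1)q^k$ for $(\bx,\by)$. This gives (\ref{eq:tail}). Part (ii) excludes the $kq^{k-1}$ pairs $(\bx,\by)$ in which $\bx$ ends in $u_{d-1}$, leaving $\big((q-1)k+q\big)q^{k-1}$ pairs. This gives $|Z_q(n,c,d)|$, and summing over $d$ gives (\ref{eq:exact}).
\end{proof}

\begin{remark}
Taking $n=c+d$ with $d\leq c$ gives $|Z_2(c+d,c,d)|=\psi_2(d)$. Thus (\ref{eq:psi}) with $q=2$ is \cite[Proposition 4]{LZXS}, and (\ref{eq:binary}) is \cite[Theorem 4]{LZXS}. The formulas involve $n$ and $c$ only through $n-c$, which recovers the invariance for $c\geq n/2$ found in \cite{Jansen,RK}.
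\end{remark}

\begin{example}
We have $\psi_2(d)=2,2,6,12$ for $d=1,2,3,4$. Hence $|Z_2(8,4)|=40+16+18+12=86$, as in \cite[Table 1]{LZXS}.

For $q=3$, $n=4$ and $c=2$, formula (\ref{eq:tail}) gives $2(2\cdot3\cdot3+6)=48$. To check this, note that a sequence with $\nlc\leq1$ runs through $j$ distinct symbols, returns to one of them, and is determined from then on. The cases $j=1,2,3$ give $3+12+18=33$ sequences, and $81-33=48$.
\end{example}

\begin{remark}
The threshold in Proposition \ref{prop:unique} is sharp. If $n\geq2c+1$, a sequence that begins with $c$ zeros, then $c$ ones, then a zero has $c$-breaks at both $b=c$ and $b=2c$. For every $1\leq c\leq n-1$, the expression (\ref{eq:tail}) counts the sequences together with a chosen $c$-break. By Proposition \ref{prop:exist}, it is therefore always an upper bound for the number of sequences with $\nlc\geq c$, and equality holds if and only if $c\geq n/2$.
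\end{remark}

\section{Conclusion}\label{Sec6}

For $n/2\leq c\leq n-1$, a sequence of length $n$ with nonlinear complexity at least $c$ has exactly one $c$-break. This fact yields the structure and the enumeration in \cite{LZXS}, and it does so over every alphabet $\Z_q$, which includes the nonbinary case raised at the end of that paper. For $c<n/2$, several breaks can occur in one sequence, and an exact count by this method would have to take their overlaps into account.

\end{document}
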